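# How Much Input Bias Can a Simulation Budget Remove?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simulator draws $T$ inputs per run from an input model chosen by the analyst, who knows the true input distribution only through $n$ observations. Bootstrap and influence-function methods spend simulation runs to correct the resulting bias. We determine how much any method can correct with $N$ independent runs. Suppose that changing one input moves the mean output by at most $\Delta$, and that $\sqrt n\ll T\ll n$. In the range where bias dominates, the minimax root mean squared error is asymptotically
$$\min\Big\{1,\ \Delta\Big(\frac{T}{\sqrt{2n}}-\frac{\sqrt{\log N}}{\pi}\Big)^2\Big\}.$$
For arbitrary bounded simulators we find the minimax risk for all $T\le n$ and all $N$, with the sharp constant in the exponent. A subsampling estimator whose allocation solves a linear program attains both results. The lower bounds allow arbitrary, adaptively chosen input models.

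## 1. Introduction

Output analysis seeks a point estimate and a confidence interval (CI) for the expected output $\theta(F_0)$ of a model with unknown input distribution $F_0$. Running the model on the empirical distribution $\hat F$ of $n$ observations introduces a bias. Vahdat and Shashaani (2022) correct it nonparametrically with fast iterated bootstrapping, subsampling and higher-order influence functions. They then divide a fixed budget of $N$ runs among the resampling layers.

Their allocation problem suggests a broader question: *over all ways of spending $N$ runs, how much of the bias can be removed?*

The answer depends on the horizon $T$, the number of inputs that one run consumes. A run driven by $\hat F$ uses some observations more than once. When $1\ll T\ll n$, the expected number of repeats is about $T^2/(2n)$. Throughout, we write
$$\lambda=\frac{T^2}{2n},\qquad \rho=\frac Tn,\qquad L=\log N .$$
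Resampling and reweighting the data only make repeats more frequent. Bias correction is therefore an extrapolation towards fewer repeats, and Monte Carlo noise limits how far it can go.

### 1.1. Contributions

- **The removable bias.** For simulators in which each input has limited influence, the best procedure multiplies the worst-case bias by $(1-\sqrt{L/\lambda}/\pi)^2$, asymptotically (Theorem 1). Removing any fixed fraction of the bias takes a budget exponential in $T^2/n$.
- **The risk at every budget.** For bounded simulators, the minimax mean squared error is $T/n+e^{\Psi}/N$ for an explicit $\Psi(\lambda,L)$, up to constant factors and a factor $1\pm\epsilon$ in the exponent (Theorem 2).
- **An optimal allocation.** A linear program involving neither the simulator nor the data yields the estimators for both theorems.
- **The iterated bootstrap.** With independent runs, it needs a budget doubly exponential in $T^2/n$ to reach a small worst-case error (Proposition 1).

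Section 2 gives an illustration and Section 3 reviews earlier work. Section 4 presents the estimator and the main results. Section 5 treats the iterated bootstrap and other forms of access to the model, and Section 6 concludes. Proofs are in the Appendix.

## 2. Illustration: A Cache Simulation

A cache of unlimited size receives $T$ requests, of which $J$ repeat an earlier request. Changing one request changes the hit ratio $J/T$ by at most $1/T$. If $F_0$ has no atoms, the true hit ratio is $0$, while simulation under $\hat F$ reports about $\lambda/T$.

An analyst who knew the formula for the output could subtract this bias. Suppose instead that the unknown output is the penalty $(d\lambda-J)_+/T$, with $d<1$ and $\lambda$ large. Its true mean is $d\lambda/T$, yet almost every run under an input model supported on the data returns $0$. Section 4.3 perturbs this penalty to make it as hard to detect as possible. The resulting cost of bias correction, from Theorem 1, is as follows.

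| Worst-case bias removed | 10% | 50% | 75% | 90% | nearly 100% |
|---|---|---|---|---|---|
| Limiting $(\log N)/\lambda$ required | 0.026 | 0.85 | 2.47 | 4.61 | 9.87 |

## 3. Background

### 3.1. Stochastic Simulation

Morgan et al. (2019) estimate input bias for parametric input models. Lam and Qian (2022) show that subsampling allows the input *variance* to be estimated with a budget independent of $n$. Vahdat and Shashaani (2022) extend their allocation rules to nonparametric bias correction. These works analyze particular estimators. We know of no earlier lower bound on the budget for nonparametric bias correction that covers all procedures.

### 3.2. Statistics and Machine Learning

Iterated bootstrap bias correction was developed by Hall and Martin (1988), and Chang and Hall (2015) study its single-simulation version. The closest work to ours is Schäfer (2024). For polynomial functionals of degree $T$, he shows that the iteration contracts at a uniform rate when $n\ge 8T^2$, but not when $n=o(T^2)$. He also gives a modified iteration that is unbiased after $T$ steps. The probabilities in (1) and the eigenvalue used in Proposition 1 appear in his analysis. Those results control the bias alone, whereas ours account for the Monte Carlo error.

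Our estimator is a generalized jackknife (Schucany et al. 1971). Choosing linear weights by duality with a modulus of continuity follows Donoho (1994). Evaluating such a modulus by complex analysis follows Moitra and Saks (2013), Polyanskiy et al. (2017) and Polyanskiy and Wu (2019), who treat population recovery and related problems. Batenkov et al. (2019) study noisy extrapolation of entire functions. Our influence bound is modeled on uniform stability (Bousquet and Elisseeff 2002).

## 4. Methodology and Standing Assumptions

The data $D_1,\dots,D_n$ are i.i.d. from an arbitrary distribution $F_0$ on $[0,1]$. Any uncountable standard Borel input space gives the same problem.

**Assumption 1.** A run under input model $F$ draws $X_1,\dots,X_T$ i.i.d. from $F$, where $T\le n$. It returns $Y\in[-1,1]$ according to a fixed, unknown conditional law. Write $h(x)=\mathbb E[Y\mid X=x]$ and $\theta(F)=\mathbb E_F\,h(X)$.

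**Assumption 2.** A procedure makes $N$ runs. The input model for each run may be any distribution, chosen using the data, earlier outputs and auxiliary randomness. Each run uses fresh randomness and reveals only $Y$.

Call the simulator *$\Delta$-stable* if changing one coordinate changes $h$ by at most $\Delta\in(0,2]$. Define
$$R_\Delta=\inf_{\text{procedures}}\ \sup_{F_0,\ \Delta\text{-stable simulators}}\mathbb E\big(\hat\theta-\theta(F_0)\big)^2 .$$
Every simulator is $2$-stable, so $R_2$ is the unrestricted minimax risk.

### 4.1. Error Decomposition

The probability that $T$ uniform draws from $m$ objects show exactly $k$ distinct objects is
$$P_{m,k}=S(T,k)\,\frac{m(m-1)\cdots(m-k+1)}{m^T},\tag{1}$$
where $S(T,k)$ is a Stirling number of the second kind. Put $P_{\infty,k}=\mathbb 1\{k=T\}$.

We will imitate the bias of a larger dataset, of size $M\in\{n,n+1,\dots,\infty\}$. Let $c$ solve the linear program
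$$\omega_M=\min_{c\in\mathbb R^n}\Big\{\sum_{k=1}^T\Big|P_{M,k}-\sum_{m=1}^nc_mP_{m,k}\Big|+\frac{\|c\|_1}{\sqrt N}\Big\}.\tag{2}$$

**Algorithm 1.** If $c=0$, return $0$. Otherwise repeat the following steps independently $N$ times, and return the average $\hat\theta_M$ of the recorded values.

1. Draw $m$ with probability $|c_m|/\|c\|_1$.
2. Choose $m$ of the $n$ observations uniformly without replacement.
3. Run the simulator once on their empirical distribution, and record $\|c\|_1\operatorname{sgn}(c_m)Y$.

**Lemma 1.** *For every $F_0$ and every $\Delta$-stable simulator,*
$$\big(\mathbb E(\hat\theta_M-\theta(F_0))^2\big)^{1/2}\le\min\{\sqrt\rho,\ \Delta\sqrt\lambda\}+\frac{\Delta T^2}{2M}+\omega_M .$$

The terms are the sampling error, the bias left in place, and the cost of extrapolating. Dividing this computable bound by $\sqrt\alpha$ gives the half-width of a finite-sample $1-\alpha$ CI.

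### 4.2. Optimal Allocation

The next lemma bounds the value of (2). Put $\Lambda=1+\lambda+L$.

**Lemma 2.** *(a) There is an absolute constant $C$ such that, for all $T\le n$, $N\ge1$ and $0<w\le\frac12$,*
$$\omega_\infty^2\le\frac4N\exp\big\{2Lw+2\pi\lambda\cot\pi w+Cw^{-3}\Lambda^{5/4}n^{-1/4}\big\}.$$

*(b) Suppose that $\lambda\to\infty$, $\rho\to0$, $L/\lambda\to\pi^2s^2$ with $s>0$, and $n/M\to x\in(0,1)$. If $\sqrt x>1-s$, then $\limsup\lambda^{-1}\log\omega_M<0$.*

Optimizing the main term in (a) leads to
$$\Psi(\lambda,L)=2\min_{0<w\le1/2}\{Lw+\pi\lambda\cot\pi w\}.$$
If $L\le\pi^2\lambda$, the minimizer is $w_*=\frac12$ and $\Psi=L$. Otherwise $\sin\pi w_*=\pi\sqrt{\lambda/L}$, so that
$$\Psi=\frac{2L}\pi\arcsin\big(\pi\sqrt{\lambda/L}\big)+2\sqrt{\lambda(L-\pi^2\lambda)},\qquad \sqrt{\lambda/L}\le w_*\le\frac\pi2\sqrt{\lambda/L}.\tag{3}$$
Taking $w=\min\{\frac12,\sqrt{\lambda/L}\}$ or $w=\frac12$ shows that always $\Psi\le\min\{4\sqrt{\lambda L},\,L\}$.

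### 4.3. Bias That Cannot Be Estimated

For a bounded sequence $b$, let $\tilde b(x)=e^{-x}\sum_{j\ge0}b(j)x^j/j!$ be its Poisson transform. The following lemma reduces all adaptive procedures to a question about one sequence.

**Lemma 3.** *Let $\rho\le\epsilon<1/10$ and $e_T=\exp(-\epsilon^2T/4)$. If $|b(j)|\le1$ and $|b(j+1)-b(j)|\le\Delta$ for all $j$, then*
$$R_\Delta\ge b(0)^2(1-e_T)^2\Big[1-\sqrt{2N}\Big(\sup_{x\ge(1-5\epsilon)\lambda}|\tilde b(x)|+2e_T\Big)\Big].$$

We next supply the sequences. Here $\lambda$ and $L$ are free positive parameters.

**Lemma 4.** *(a) Fix $s\in(0,1)$ and $\eta\in(0,\frac12)$. As $\lambda\to\infty$, there are real sequences $b$ such that, uniformly in $j$,*
$$b(j)=\big((1-s)^2\lambda-j\big)_++O(\lambda^{3/4}),\qquad|b(j+1)-b(j)|\le1+O(\lambda^{-1/4}),$$
*and $\sup_{x\ge\lambda}|\tilde b(x)|\le\exp\{-\pi^2s^2\lambda(\frac12-\eta)+o(\lambda)\}$.*

*(b) Fix $\epsilon\in(0,1)$. If $\lambda L\to\infty$ and $\liminf L/\lambda>\pi^2$, there are real sequences $b$ with*
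$$|b|\le1,\qquad\sup_{x\ge\lambda}|\tilde b(x)|\le\tfrac18e^{-L/2},\qquad b(0)^2\ge e^{-L+(1-\epsilon-o(1))\Psi(\lambda,L)} .$$

### 4.4. Minimax Risk and Confidence Intervals

**Theorem 1.** *Suppose that $\lambda\to\infty$, $\rho\to0$ and $L/\lambda\to\pi^2s^2$ with $s\in[0,\infty)$. Suppose also that $|\log\Delta|=o(\lambda)$ and $N\Delta^2\lambda^2\to\infty$.*

*(i) If $s<1$, then*
$$\sqrt{R_\Delta}\sim B:=\min\{1,\ \Delta\lambda(1-s)^2\}.$$

*(ii) If $s>1$, then $\sqrt{R_\Delta}\le(1+o(1))\Delta\sqrt\lambda$.*

The last hypothesis is automatic when $s>0$. When $s=0$, it says that the crude estimator, which averages $N$ runs under $\hat F$, has less Monte Carlo noise than worst-case bias.

For example, take $\Delta=1/T$ and $T\asymp n^{\gamma}$ with $\frac12<\gamma<1$. At every polynomial budget $N\gg(n/T)^2$, the crude estimator is asymptotically minimax, with error $T/(2n)$. An exponential budget reduces the error to $O(n^{-1/2})$.

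**Corollary 1.** *In case (i), fix $\epsilon>0$. There are CIs of half-width $(1+\epsilon)B$ whose coverage tends to $1$ uniformly over $F_0$ and $\Delta$-stable simulators. Conversely, every CI with uniform coverage $1-\alpha$ has, on some instance, half-width at least $(1-\epsilon)B$ with probability at least $1-2\alpha-o(1)$.*

The second theorem covers all budgets and all $T\le n$.

**Theorem 2.** *For each $\epsilon\in(0,1)$ there is $C_\epsilon$ such that, for all $1\le T\le n$ and $N\ge1$,*
$$\frac1{C_\epsilon}\Big(\frac Tn+\frac{e^{(1-\epsilon)\Psi(\lambda,L)}}N\Big)\le R_2\le C_\epsilon\Big(\frac Tn+\frac{e^{(1+\epsilon)\Psi(\lambda,L)}}N\Big).$$

Thus $e^\Psi$ measures the unavoidable inflation of Monte Carlo error. It is bounded when $T^2\log N=O(n)$. When $T\asymp\sqrt n$ and $N\to\infty$, it equals $\exp\{(4+o(1))\sqrt{\lambda\log N}\}$. When $L\le\pi^2\lambda$, it absorbs the whole budget.

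## 5. Notes on the Iterated Bootstrap and Machine Learning

Let $\hat F^{(0)}=\hat F$, and let $\hat F^{(j+1)}$ be the empirical distribution of $n$ draws from $\hat F^{(j)}$. The iterated bootstrap of depth $k$ is
$$\sum_{j=0}^k(-1)^j\binom{k+1}{j+1}\bar Y_j,\tag{4}$$
where $\bar Y_j$ averages $N_j\ge1$ runs under resamples of level $j$, and $\sum_jN_j=N$. The resamples may form trees or, as in the fast version, single chains. Put $p_0=P_{n,T}\le e^{-T(T-1)/(2n)}$.

**Proposition 1.** *For any fixed depth and allocation, if (4) has mean squared error at most $1/4$ for all simulators and all $F_0$, then $N\ge2^{1/p_0}$.*

More access to the model lowers the cost. Suppose that each run under $\hat F$ reveals which observations it used. Summing the outputs of the runs without repeats and dividing by $Np_0$ gives mean squared error at most $\rho+1/(Np_0)$. Here $\log(1/p_0)\sim\lambda$ when $1\ll T\ll n$.

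In machine learning one can usually supply the training set directly. Drawing it without replacement gives mean squared error at most $\rho+1/N$. Both bounds hold because the estimator has conditional mean $U_T$, the U-statistic of Section A.1.

## 6. Concluding Remarks

In terms of worst-case bias, a budget of $N$ runs with $L<\pi^2\lambda$ turns $n$ observations into $M$, where asymptotically
$$\frac1{\sqrt M}=\frac1{\sqrt n}-\frac{\sqrt{2\log N}}{\pi T}.$$
Subsampling attains this exchange rate. Reweighting, smoothing and adaptivity cannot improve it.

These are worst-case statements. The hard simulators have $\theta$ polynomial in $F$, but they are discontinuous in the input values, and additional structure can make correction much cheaper. The lower bounds also assume independent runs, so the effect of common random numbers remains open.

## Appendix. Theorem Proofs

### A.1. Proof of Lemma 1

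Let $U_k$ be the average of $h(D_{i_1},\dots,D_{i_T})$ over all index sequences with exactly $k$ distinct entries. In a run with subsample size $m$, all such sequences are equally likely. Given the data, that run therefore has mean $g(m)=\sum_kP_{m,k}U_k$. Define $g(M)$ by the same formula. Since $|U_k|\le1$, the two terms of (2) bound the conditional bias of $\hat\theta_M$ for $g(M)$ and its conditional standard deviation.

Take a uniform index sequence with $k$ distinct entries. Replace its $T-k$ repeats by distinct unused indices, chosen uniformly. By permutation invariance, the result is a uniform sequence without repeats. Hence $|U_k-U_T|\le\Delta(T-k)$, and
$$|g(M)-U_T|\le\Delta\sum_kP_{M,k}(T-k)\le\frac{\Delta}{M}\binom T2 .$$

Finally, $U_T$ is a U-statistic with mean $\theta(F_0)$ and variance at most $T/n$ (Hoeffding 1948). One observation changes it by at most $\Delta T/n$, so the Efron–Stein inequality also gives $\operatorname{Var}U_T\le\Delta^2\lambda$. Minkowski's inequality finishes the proof. ∎

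### A.2. Proof of Lemma 2

Put $\delta=N^{-1/2}$. For real $a_k$ with $|a_k|\le1$, let
$$q(x)=\sum_{k=1}^Ta_kS(T,k)\,x^{T-k}\prod_{l<k}(1-lx),\qquad f(z)=q(z/n).$$
Then $q(1/m)=\sum_kP_{m,k}a_k$, including for $m=\infty$. By linear programming duality, $\omega_M$ is the maximum of $f(n/M)$ subject to $|q(1/m)|\le\delta$ for $m=1,\dots,n$. Fix a maximizer.

Let $Z=\lfloor(n/(64\Lambda))^{1/4}\rfloor$. If $Z<2$, part (a) follows from $\omega_\infty\le1$, provided $C\ge1$. In part (b), $Z\to\infty$. We may therefore assume $Z\ge2$. Since $\rho^2=2\lambda/n$, we have $\rho\le1/Z$.

*Step 1: growth in the complex plane.* Put $K=\binom T2$. A partition into $T-j$ blocks is determined by the $j$ pairs joining each block's minimum to its other elements. Thus $S(T,T-j)\le K^j/j!$, which gives
$$|q(x)|\le e^{T^2|x|}.\tag{5}$$
Also $|1-lx|\le\exp(-l\operatorname{Re}x+l^2|x|^2/2)$ and $K-\binom{T-j}2\le jT$. Summing over $j$ gives
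$$\log|q(x)|\le K\big(|x|e^{T|x|}-\operatorname{Re}x\big)+T^3|x|^2/6 .$$
Use this when $T|x|\le1$, and (5) otherwise. In both cases $\log|q(x)|\le\frac{T^2}2(|x|-\operatorname{Re}x)+2T^3|x|^2$. Since $2T^3/n^2=4\lambda\rho$,
$$\log|f(z)|\le\lambda(|z|-\operatorname{Re}z)+4\Lambda|z|^2/Z\qquad(z\in\mathbb C).\tag{6}$$

*Step 2: non-integer subsample sizes.* We claim that
$$\log|f(z)|\le\log(2\delta)+5\Lambda z^2/Z\qquad\text{for real }z\ge1+1/Z.\tag{7}$$
For $z\ge Z$, this follows from (6).

For $z<Z$, put $\mu=n/z$ and $k=\lceil2\Lambda Z\rceil\le3\Lambda Z$, and let $m_0$ be an integer nearest to $\mu$. Interpolate $G(\zeta)=q(1/\zeta)$ at the integers $m_0+jZ^2$, $|j|\le k$. These nodes lie within $4\Lambda Z^3\le n/(16Z)$ of $\mu$. They are therefore in $[1,n]$ and within $\mu/16$ of $\mu$.

On the circle $|\zeta-\mu|=\mu/2$, (5) gives $|G|\le e^{4\lambda Z}$. Hermite's remainder formula bounds the interpolation error at $\mu$ by $e^{4\lambda Z}7^{-2k-1}\le\delta$.

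Put $\xi=(\mu-m_0)/Z^2$, so that $|\xi|\le1/(2Z^2)$. The Lagrange weight of $m_0$ is $\prod_{l=1}^k(1-\xi^2/l^2)\in[0,1]$. For $j\ne0$, the weight has modulus at most
$$\frac{|\xi|\,(k!)^2}{|j-\xi|\,(k+j)!\,(k-j)!}\le Z^{-2}.$$
Hence $|f(z)|\le\delta(2+6\Lambda/Z)\le2\delta e^{3\Lambda/Z}$, which proves (7).

*Step 3: a mean value inequality.* On $\operatorname{Re}\zeta>0$, let
$$A(\zeta)=\frac1{2\mathrm i}\log\frac{\zeta+\mathrm i}{\zeta-\mathrm i}=\int_0^\infty e^{-\zeta t}\,\frac{\sin t}t\,dt .$$
For $|y|<1$ we have $\operatorname{Re}A(\mathrm iy)=\pi/2$. For $|y|>1$ we have $A(\mathrm iy)=-\mathrm i\operatorname{artanh}(1/y)$. Plancherel's theorem gives $\int|A(\mathrm iy)|^2dy=\pi^2$.

For $\gamma>0$, let $d\mu_\gamma=\gamma\,dy/(\pi(\gamma^2+y^2))$ be harmonic measure at $\gamma$. It gives mass $\frac2\pi\arctan\gamma$ to $\{|y|>1\}$.

Each map $z(\zeta)$ chosen in Step 4 is analytic on the half-plane and satisfies
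$$|z(\epsilon+\mathrm iy)|\le C'\Big(1+\log^2\Big|\frac{y+1}{y-1}\Big|\Big)$$
uniformly in $\epsilon>0$. Moreover, $z(\mathrm iy)$ is real and at least $1+1/Z$ for $|y|>1$.

Apply the Poisson formula to $z(\cdot+\epsilon)$ and the subharmonic mean inequality to $\log|f(z(\cdot+\epsilon))|$. Let $\epsilon\downarrow0$, using dominated convergence and the reverse Fatou lemma. We obtain $\int z\,d\mu_\gamma=z(\gamma)$ and, by (6) and (7),
$$\log|f(z(\gamma))|\le\log2-\frac L\pi\arctan\gamma+\lambda\int(|z|-\operatorname{Re}z)\,d\mu_\gamma+\frac{5\Lambda}Z\int|z|^2d\mu_\gamma .\tag{8}$$

*Step 4: the two maps.* In (a), the case $w=\frac12$ is trivial. Otherwise take $\gamma=\cot\pi w$ and
$$z(\zeta)=(1+1/Z)(\zeta^2-\gamma^2)A(\zeta)^2 .$$
The condition on $|y|>1$ holds because $y\operatorname{artanh}(1/y)\ge1$. We have $z(\gamma)=0$, and
$$\int\operatorname{Re}z\,d\mu_\gamma=0,\qquad\int|z|\,d\mu_\gamma=(1+1/Z)\pi\gamma,\qquad\int|z|^2d\mu_\gamma=O\big((1+\gamma)^3\big).$$
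Since $\arctan\gamma=\pi(\frac12-w)$ and $1+\gamma\le1/w$, (8) gives (a).

In (b), put $\psi(\zeta)=\zeta A(\zeta)$ and fix $r\in(1-\sqrt x,s)$. Fix $\gamma>0$ so small that $\sqrt x+r(1-\psi(\gamma))>1$ and $s^2\arctan\gamma>r^2\gamma$. Take
$$z(\zeta)=\big(\sqrt{n/M}+r(\psi(\zeta)-\psi(\gamma))\big)^2 .$$
Then $z(\gamma)=n/M$. For $|y|>1$ we have $\psi(\mathrm iy)\ge1$, so eventually $z(\mathrm iy)\ge1+1/Z$. For $|y|<1$ we have $\operatorname{Im}\psi(\mathrm iy)=\pi y/2$, so $|z|-\operatorname{Re}z=\pi^2r^2y^2/2$.

The first integral in (8) is thus at most $\pi r^2\gamma$, and the second is bounded. Therefore
$$\log\omega_M\le-\pi\lambda\big(s^2\arctan\gamma-r^2\gamma-o(1)\big).\qquad∎$$

### A.3. Proof of Lemma 3

*Step 1: the number of repeats is mixed Poisson.* Let $Q$ be Poisson with mean $\nu=(1-\epsilon)T$. Chernoff's bound gives $\mathbb P(Q>T)\le e_T$. Draw $Q$ labels from any distribution $p$ on $n+1$ labels, and let $J$ be $Q$ minus the number of distinct labels drawn.

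The label counts are independent. The count of label $i$ can be realized as the number of points of a unit-rate Poisson process in $[0,\nu p_i]$. Let $E_i$ be the first point of that process. Given the $E_i$, the variable $J$ is Poisson with mean
$$V=\sum_i(\nu p_i-E_i)_+ .$$
Thus $\mathbb E\,b(J)=\mathbb E\,\tilde b(V)$.

For $t>0$ and independent standard exponentials $E,E'$,
$$\Phi_t(r):=\mathbb E e^{-t(r-E)_+}=\mathbb P(E+E'/t>r).$$
This is the survival function of a log-concave density, so it is log-concave in $r$. Jensen's inequality gives $\mathbb Ee^{-tV}\le\Phi_t(\bar r)^{n+1}$, where $\bar r=\nu/(n+1)\le\epsilon$.

Put $\lambda_1=(n+1)\bar r^2/2\ge(1-\epsilon)^3\lambda$. The variable $(\bar r-E)_+$ has mean at least $\bar r^2/2-\bar r^3/6$ and second moment at most $\bar r^3/3$. Consequently
$$\mathbb P\big(V\le(1-2\epsilon)\lambda_1\big)\le\exp\big(-t\epsilon\lambda_1+t^2\lambda_1\bar r/3\big).$$
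At $t=3\epsilon/(2\bar r)$, the right side is $e^{-3\epsilon^2\nu/8}\le e_T$. Since $(1-2\epsilon)\lambda_1\ge(1-5\epsilon)\lambda$, every $p$ satisfies
$$\big|\mathbb E[b(J)\mathbb 1\{Q\le T\}]\big|\le\delta_0:=\sup_{x\ge(1-5\epsilon)\lambda}|\tilde b(x)|+2e_T.\tag{9}$$

*Step 2: two families of instances.* Draw $A_1,\dots,A_K$ independently and uniformly from $[0,1]$, and let $F_0$ be uniform on these points. Give $A_i$ the label $i$ and every other input the label $0$.

For $\sigma\in\{-1,0,1\}$, the simulator draws $Q$ and counts the repeats $J$ among the labels of its first $Q$ inputs. It returns $\pm1$ with mean $\sigma b(J)$. If $Q>T$, it returns a fair sign instead.

One input changes $J$ by at most one, so this simulator is $\Delta$-stable. Almost surely $\theta(F_0)=\sigma\tau_K$, where $\tau_K$ is deterministic and $\tau_K\to b(0)\mathbb P(Q\le T)$ as $K\to\infty$.

*Step 3: indistinguishability.* Fix a procedure, and write $D_i=A_{I_i}$. Consider an auxiliary experiment in which the points $A_i$ absent from the data also receive label $0$.

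Given $(I,D)$, the input models chosen in this experiment are independent of the absent points. A distribution has only countably many atoms, so these models almost surely give the absent points zero mass. By induction over the runs, the original and auxiliary experiments have the same law for everything the procedure observes. Call this law $\mathbb P_\sigma$.

The auxiliary experiment has at most $n+1$ labels, so (9) bounds the conditional mean of every output. A sign with mean $\mu$ has Kullback–Leibler divergence at most $\mu^2$ from a fair sign. The chain rule gives $\mathrm{KL}(\mathbb P_{\pm1}\|\mathbb P_0)\le N\delta_0^2$. By Pinsker's inequality and the triangle inequality,
$$\mathrm{TV}(\mathbb P_1,\mathbb P_{-1})\le\sqrt{2N}\,\delta_0 .$$
Since $(x-\tau)^2+(x+\tau)^2\ge2\tau^2$, the risk averaged over the $A_i$ and $\sigma=\pm1$ is at least $\tau_K^2(1-\sqrt{2N}\delta_0)$. Let $K\to\infty$. ∎

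### A.4. Proof of Lemma 4

For $0<s\le1$ and $0<\operatorname{Re}u\le\frac12$, define
$$t(u)=\Big(u+\frac{1-s}{\pi s}\tan\pi u\Big)^{-1},$$
extended by continuity at $u=\frac12$. We have $\operatorname{Re}(1/t)\ge\operatorname{Re}u$, with equality on the right edge. Hence $|t|\le1/\operatorname{Re}u$, and $|1-t|=1$ when $\operatorname{Re}u=\frac12$. Moreover,
$$\operatorname{Re}t(u)\ge\pi s\operatorname{Re}\cot\pi u\ge0 .\tag{10}$$
Indeed, $t(u)$ and $\pi s\cot\pi u$ both have principal part $s/u$ at $0$, so their difference is bounded and analytic on the closed strip. Its real part vanishes on the left edge and is nonnegative on the right edge. The minimum principle gives (10).

Below, $u=\operatorname{Re}u+\mathrm iy$. The integrands are $O(y^{-2})$ on closed substrips, which justifies moving the vertical contours. The integrals are real by conjugate symmetry.

*Part (a).* Put $d=(1-s)^2$, $\kappa=\pi^2s/(1-s)$ and
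$$\Theta(u)=\lambda\big[\pi s\cot\pi u+\pi^2s^2(u-\tfrac12)\big],\qquad b_0(j)=\frac1{2\pi\mathrm i\kappa}\int_{\operatorname{Re}u=\eta}\frac{(1-t(u))^je^{\Theta(u)}}{(u-\frac12)^2}\,du .$$
Both $t$ and $\Theta$ are analytic near $\frac12$ and vanish there, with $t'(\frac12)=-\kappa$ and $\Theta'(\frac12)=-\kappa d\lambda$. The integrand therefore has residue $-\kappa(d\lambda-j)$ at $\frac12$.

Near $\frac12$, put $v=-\log(1-t)$. This function is imaginary on $\operatorname{Re}u=\frac12$ and has $v'(\frac12)<0$. So $\operatorname{Re}v\ge0$ just left of that line, and $\operatorname{Re}v\le0$ just right of it. On $|u-\frac12|=\lambda^{-1/2}$ we have, uniformly in $j$,
$$(1-t)^je^{\Theta}=\exp\{(d\lambda-j)v+O(1)\}.$$

Move the contour to $\operatorname{Re}u=\frac12$, with a semicircular indentation of radius $\lambda^{-1/2}$ around the pole. Indent to the left if $j\ge d\lambda$ and to the right otherwise. The numerator has modulus $1$ on the straight parts and is $O(1)$ on the chosen semicircle. The pole is crossed only when $j<d\lambda$. Hence, uniformly in $j$,
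$$b_0(j)=(d\lambda-j)_++O(\sqrt\lambda).$$

Let $H=\lceil\lambda^{3/4}\rceil$ and $b(j)=H^{-1}\sum_{l=0}^{H-1}b_0(j+l)$. Since $b(j+1)-b(j)=(b_0(j+H)-b_0(j))/H$, the first two assertions follow.

The Poisson transform of $j\mapsto(1-t)^{j+l}$ is $(1-t)^le^{-xt}$. On $\operatorname{Re}u=\eta$ we have $|1-t|^l\le(1+1/\eta)^H=e^{o(\lambda)}$. For $x\ge\lambda$, (10) gives $|e^{\Theta-xt}|\le e^{-\pi^2s^2\lambda(1/2-\eta)}$ on the same line. Integrating proves the last assertion.

*Part (b).* Now take $s=1$, so that $t=1/u$. Put
$$\Theta(u)=\pi\lambda\cot\pi u+L(u-\tfrac12),\qquad b_0(j)=\frac1{2\pi}\int\frac{(1-1/u)^je^{\Theta(u)}}{u^2}\,dy ,$$
where the integral is over any vertical line in the strip. The line $\operatorname{Re}u=\frac12$ gives $|b_0|\le1$. Let $\eta=\epsilon w_*$. The line $\operatorname{Re}u=\eta$ and (10) give
$$|\tilde b_0(x)|\le\frac1{2\eta}e^{L\eta-L/2}\qquad(x\ge\lambda).$$

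To evaluate $b_0(0)$, use the line $u=w_*(1+\mathrm i\xi)$. Put $\beta=\pi w_*$ and $\chi=\lambda/w_*$. By (3), $\chi\to\infty$ and $\chi\le Lw_*\le\Psi/2$. Also $\beta$ stays bounded away from $\pi/2$. We obtain
$$b_0(0)=\frac{e^{(\Psi-L)/2}}{2\pi w_*}\int\frac{e^{\chi\phi(\xi)}}{(1+\mathrm i\xi)^2}\,d\xi,\qquad\phi(\xi)=\beta\cot(\beta+\mathrm i\beta\xi)-\beta\cot\beta+\frac{\mathrm i\xi\beta^2}{\sin^2\beta}.$$
Uniformly in $\beta$, we have $\phi(\xi)=-(\beta^3\cos\beta/\sin^3\beta)\xi^2+O(|\xi|^3)$ near $0$. For all real $\xi$,
$$\operatorname{Re}\phi(\xi)=-\beta\cot\beta\,\frac{\sinh^2\beta\xi}{\sin^2\beta+\sinh^2\beta\xi}\le-\beta\cot\beta\,\frac{\xi^2}{1+\xi^2}.$$
Both $\beta\cot\beta$ and $\beta^3\cos\beta/\sin^3\beta$ stay between positive constants. By Laplace's method, the integral is positive and of exact order $\chi^{-1/2}$.

Set $b=\frac\eta4e^{-L\eta}b_0$. The first two assertions hold, and $b(0)^2$ is at least a positive constant times $\chi^{-1}e^{\Psi-L-2\epsilon Lw_*}$. Since $\chi\le Lw_*\le\Psi/2$ and $\Psi\to\infty$, the third follows. ∎

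### A.5. Proofs of Theorem 1 and Corollary 1

*Upper bounds.* The estimator $0$ gives $R_\Delta\le1$. There are three cases for Lemma 1.

- If $s=0$, take $M=n$. The crude allocation shows that $\omega_n\le N^{-1/2}=o(\Delta\lambda)$, so $\sqrt{R_\Delta}\le(1+o(1))\Delta\lambda$.
- If $0<s<1$, fix $x\in((1-s)^2,1)$ and take $M=\lceil n/x\rceil$. Lemma 2(b) and $|\log\Delta|=o(\lambda)$ give $\omega_M=o(\Delta)$. Hence $\sqrt{R_\Delta}\le(x+o(1))\Delta\lambda$. Let $x\downarrow(1-s)^2$.
- If $s>1$, take $M=\infty$. Lemma 2(a), with a fixed $w$ slightly below $\frac12$, makes $\omega_\infty$ exponentially small in $\lambda$. This gives (ii).

*Lower bound.* Fix $s'\in(s,1)$. Choose small $\epsilon,\eta>0$ with $s'^2(1-2\eta)(1-5\epsilon)>s^2$. Take the sequence of Lemma 4(a) with parameters $s'$ and $\lambda'=(1-5\epsilon)\lambda$. After multiplication by a suitable factor
$$(1-o(1))\min\{\Delta,\ 1/((1-s')^2\lambda')\},$$
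it satisfies the hypotheses of Lemma 3. Its Poisson transform is $o(N^{-1/2})$ on $[\lambda',\infty)$. Also $\sqrt N e_T\to0$, because $L=O(\lambda)=o(T)$. Thus
$$\sqrt{R_\Delta}\ge(1-o(1))\min\{1,\ \Delta\lambda'(1-s')^2\}.$$
Let $\epsilon\downarrow0$ and then $s'\downarrow s$.

*Confidence intervals.* When $B=1$, use $[-1,1]$. Otherwise use the estimators above, with $x$ close to $(1-s)^2$ if $s>0$. By Section A.1, the error is a term bounded surely by $\Delta T^2/(2M)$ plus a term whose $L^2$ norm is $o(B)$. Markov's inequality gives the coverage.

For the converse, the two laws in the lower bound have total variation distance $o(1)$. Under $\mathbb P_1$, a valid CI therefore contains both $\tau_K$ and $-\tau_K$ with probability at least $1-2\alpha-o(1)$. The same holds for some instance in the mixture. ∎

### A.6. Proof of Theorem 2

Put $\ell=\log(1/\rho)$ and $N_1=\lceil e^{256\lambda+2\ell}\rceil$. Since $\Psi\le4\sqrt{\lambda L}$,
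$$N\ge N_1\quad\Longrightarrow\quad e^{2\Psi}/N\le N^{-1/2}\le\rho.\tag{11}$$

*Upper bound.* Since $R_2\le1$, we may assume that $\rho$ is small in terms of $\epsilon$. By (11) and monotonicity of $R_2$ in $N$, we may also assume $N\le N_1$. Then $L\le256\lambda+2\ell+1$. Lemma 1 gives $R_2\le2\rho+2\omega_\infty^2$.

Suppose first that $\lambda\ge\ell$. If $L\le\pi^2\lambda$, then $e^\Psi/N=1$ and the claim is trivial. Otherwise $w_*\ge1/17$ and $\Psi\ge\pi^2\lambda$. At $w=w_*$, the error term of Lemma 2(a) is $O(\lambda\sqrt\rho)$, which is at most $\epsilon\Psi$.

Suppose next that $\lambda<\ell$. Take $w=\max\{w_*,1/(2\Lambda)\}$. The main term of Lemma 2(a) is at most $\Psi+1$. The error term is $O(\ell^{17/4}n^{-1/4})=O(1)$, because $n\ge e^\ell$.

*Two elementary lower bounds.* Simulators that ignore their inputs and return signs with means $\pm1/(2\sqrt N)$ give $R_2\gtrsim1/N$, as in Step 3 of Section A.3.

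Next let $Y$ indicate that all $T$ inputs equal $0$. Take $F_0$ Bernoulli with parameter $1/(2T)$ or $(1+\sqrt\rho)/(2T)$. The two targets differ by at least $\sqrt\rho/(2e)$. The divergence of the second data law from the first is at most $1$, and the runs add no information. The two-point argument gives $R_2\gtrsim\rho$.

*Main lower bound.* Suppose that $R_2/(\rho+e^{(1-\epsilon)\Psi}/N)\to0$ along some sequence. The elementary bounds force
$$e^{(1-\epsilon)\Psi}/N\gg\rho+1/N .$$
Hence $\Psi\to\infty$, $\lambda L\to\infty$ and $\rho\to0$. By (11), eventually $N<N_1$.

If $\lambda\ge\ell$, then $L/\lambda=O(1)$. If $\lambda<\ell$, then eventually $L/\lambda\le L^2=O(\ell^2)$. In both cases $L/T=\rho L/(2\lambda)\to0$, so $\sqrt Ne_T\to0$ in Lemma 3.

Pass to a subsequence along which $L/\lambda$ converges in $[0,\infty]$. If the limit is below $\pi^2$, then $\lambda\to\infty$. Theorem 1 with $\Delta=2$ gives $R_2\to1$, a contradiction.

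Otherwise put $\epsilon'=\epsilon/20$ and $\lambda'=(1-5\epsilon')\lambda$, so that $\liminf L/\lambda'>\pi^2$. The definition of $\Psi$ gives $\Psi(\lambda',L)\ge(1-5\epsilon')\Psi(\lambda,L)$. Apply Lemma 4(b) with $\lambda'$ and $\epsilon'$, and then Lemma 3 with $\epsilon'$. This yields
$$R_2\gtrsim e^{(1-6\epsilon'-o(1))\Psi}/N ,$$
again a contradiction. ∎

### A.7. Proof of Proposition 1

Let $F_0$ be uniform on $[0,1]$, and let $Y$ indicate that the inputs are distinct. Then $\theta(F_0)=1$. Draws from an empirical distribution of size $n$ have distinct indices with probability $p_0$. On that event they are i.i.d. from the parent distribution. Hence $\mathbb E\theta(\hat F^{(j)})=p_0^{j+1}$, and the bias of (4) has modulus
$$(1-p_0)^{k+1}\ge1-(k+1)p_0 .$$
Mean squared error at most $1/4$ thus requires $k+1\ge1/(2p_0)$.

Now let $Y$ be a fair sign. By the Cauchy–Schwarz inequality, the variance of (4) is
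$$\sum_j\binom{k+1}{j+1}^2\frac1{N_j}\ge\frac{(2^{k+1}-1)^2}N\ge\frac{4^k}N .$$
Therefore $N\ge4^{k+1}\ge2^{1/p_0}$. ∎
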